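# Hidden Convex Quadratic Minimization and the Reach of Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare hidden convexity with semidefinite relaxation for quadratic problems on a box. If one separable homeomorphism makes the objective and all constraint functions convex on the whole box, then an explicit semidefinite relaxation, independent of the homeomorphism, is exact. It is the weakest relaxation of the box with this property, and convex and monotone quadratics already determine it. The conclusion fails once variables are transformed two at a time. We construct quadratic forms in $2N$ variables that become strongly convex when each pair of variables is replaced by its difference and its geometric mean, but whose minima need sum-of-squares certificates of degree $\Omega(N)$. An objective-independent semidefinite relaxation that is exact for all quadratics convexified by this map has size $N^{\Omega(\log N)}$. For unrestricted transformations of five or more variables, no size suffices.

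**Key words:** Convexification, Hidden convex optimization, Quadratic programming, Semidefinite relaxation, Sums of squares

## 1. Introduction

The subject of this paper is the problem

$$\begin{aligned}\min\ & g_0(x)\\ \text{s.t. }& g_j(x)\le 0,\quad j=1,\dots,m,\\ & x\in X=[0,1]^n,\end{aligned}\tag{1}$$

where each $g_j$ is a quadratic, that is, a polynomial of degree at most two. Other boxes reduce to $X$ by translation and scaling.

There are two familiar ways to find a convex problem behind (1). One changes the variables. The other replaces $xx^T$ by a matrix variable and solves a semidefinite relaxation. The survey [21] covers both. We ask when the first can achieve something that the second cannot.

Ben-Tal and Teboulle [3] convexified certain quadratic problems by a square-root substitution. Li, Wu, Lee, Yang and Zhang [14] studied separable transformations of a box. They showed that convex functions and functions with nonvanishing partial derivatives are hidden convex, and gave sufficient conditions on the coefficients of (1). Further conditions appear in [20], and first-order algorithms for hidden convex problems in [7]. On the semidefinite side, exactness has been proved for boxes in two variables [1], for special sign patterns [10], and under conditions on the dual problem [6, 19]. Qiu and Yıldırım [15] described algebraically the box-constrained instances for which the SDP-RLT relaxation is exact. Lower bounds for sums of squares [9, 17, 18] and for general semidefinite relaxations [11, 13] concern combinatorial problems, with no convexity assumption. Closest in spirit to our examples is Blekherman's theorem [4] that convex forms of degree at least four need not be sums of squares.

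Our goal is to locate the boundary between the two approaches. We prove that every quadratic problem convexifiable by a separable transformation is solved by a relaxation slightly weaker than SDP-RLT. No improvement of the quadratic conditions of [14] can therefore go beyond SDP-RLT while the transformation remains separable. We then prove that one fixed transformation of pairs of variables goes beyond every objective-independent semidefinite relaxation of polynomial size. To our knowledge, both results are new.

Section 2 derives an algebraic certificate from a separable transformation. Section 3 turns it into an equivalent semidefinite problem and shows that the relaxation cannot be weakened. Section 4 proves the lower bounds for pairs. Section 5 closes with a case study in five variables.

## 2. Separable Convexification Transformation

DEFINITION. A *transformation* is a homeomorphism $t$ from a compact convex set $Y\subset R^n$ onto $X$. It *convexifies* $q$ if $q\circ t$ is convex on $Y$. It is *separable* if $Y$ is a box and $t(y)=(t_1(y_1),\dots,t_n(y_n))$.

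No differentiability is assumed, so the transformations of [14] are included.

Let $e_i$ stand for either $x_i$ or $1-x_i$. Denote by $\mathcal C$ the convex cone generated by

$$\ell^2\quad(\ell\text{ affine}),\qquad e_ie_j\quad(i\ne j),\qquad e_i(2-e_i).\tag{2}$$

These functions are nonnegative on $X$. The nonzero ones, scaled to have integral one, form a compact set, so $\mathcal C$ is closed. It is invariant under the reflections $x_i\mapsto1-x_i$, and it contains $e_i=\frac12[e_i^2+e_i(2-e_i)]$. Consequently,

$$x_ih\in\mathcal C\quad\text{if $h$ is affine, independent of $x_i$ and nonnegative on $X$},\tag{3}$$

because such an $h$ is a nonnegative combination of $1$ and the $e_j$, $j\ne i$.

LEMMA 2.1. *Let $q$ be a quadratic with Hessian $H$, let $x^*\in X$, and put $\nu=\nabla q(x^*)$ and $A=\{i\mid\nu_i\ne0\}$. Suppose that $x_i^*=0$ and $\nu_i>0$ for $i\in A$. Suppose also that, for some $p\in R^n$,*

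(a) *$H+P\succeq0$, where $P=\operatorname{diag}(p_i\nu_i)$;*

(b) *$H_{ii}+p_i\partial_iq(x)\ge0$ whenever $i\in A$, $x\in X$ and $x_i=0$;*

(c) *$\partial_iq\ge0$ on $X$ whenever $i\in A$ and $H_{ii}<0$.*

*Then $q-q(x^*)\in\mathcal C$.*

*Proof.* For numbers $\theta_i\in[0,1]$ chosen below, let $\tilde x_i=\theta_ix_i$ for $i\in A$ and $\tilde x_i=x_i$ otherwise. Let $h_i(x)$ be the value of $\partial_iq$ at the point obtained from $(x+\tilde x)/2$ by setting its $i$th coordinate to zero. This point lies in $X$ when $x$ does, and $h_i$ is affine and independent of $x_i$.

Expand $q(\tilde x)$ about $x^*$, and use $q(x)-q(\tilde x)=(x-\tilde x)^T\nabla q((x+\tilde x)/2)$. This gives

$$q(x)-q(x^*)=\tfrac12(\tilde x-x^*)^T(H+P)(\tilde x-x^*)+\sum_{i\in A}R_i,$$

where

$$R_i=\nu_i\theta_ix_i-\tfrac12p_i\nu_i\theta_i^2x_i^2+(1-\theta_i)x_ih_i+\tfrac12(1-\theta_i^2)H_{ii}x_i^2.$$

The first term is a sum of squares by (a). We choose $\theta_i$ so that $R_i\in\mathcal C$.

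(Case i) If $p_i\le0$, take $\theta_i=1$. Then $R_i=\nu_ix_i+\frac12|p_i|\nu_ix_i^2$.

(Case ii) If $p_i>0$ and $H_{ii}\ge0$, take $\theta_i=H_{ii}/(H_{ii}+p_i\nu_i)$. Then $p_i\nu_i\theta_i=(1-\theta_i)H_{ii}$, and

$$R_i=(1-\theta_i)\left[x_i\left(h_i+H_{ii}/p_i\right)+\tfrac12H_{ii}x_i^2\right].$$

This lies in $\mathcal C$ by (b) and (3).

(Case iii) If $p_i>0$ and $H_{ii}<0$, take $\theta_i=0$. Then

$$R_i=x_i(h_i+H_{ii})+\tfrac12|H_{ii}|x_i(2-x_i).$$

Here $h_i+H_{ii}$ is a value of $\partial_iq$ on the face $x_i=1$, so (c) and (3) apply. □

THEOREM 2.1. *If a separable transformation convexifies the quadratic $q$, then $q-\min_Xq\in\mathcal C$.*

*Proof.* Let $F=q\circ t$ be convex, and let $H$ be the Hessian of $q$. First,

$$\text{if $H_{ii}<0$, then $\partial_iq$ does not take both signs on $X$.}\tag{4}$$

Otherwise $\partial_iq$ would vanish at an interior point, and $F$ would have a strict interior maximum along a coordinate line.

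Suppose that $H_{ij}=0$ for all $j\ne i$. Then $q$ is the sum of a function $q_1(x_i)$ and a function of the other variables, and both summands are convexified. If $H_{ii}\ge0$, Lemma 2.1 applies to $q_1$ at its minimizer with $p=0$, after a reflection if necessary. If $H_{ii}<0$, we may assume by (4) that $q_1'\ge0$ on $[0,1]$, and then

$$q_1(x_i)-q_1(0)=q_1'(1)x_i+\tfrac12|H_{ii}|x_i(2-x_i)\in\mathcal C.$$

We may thus assume that for every $i$ there is a $j\ne i$ with $H_{ij}\ne0$.

Restrict $F$ to two lines in the direction $y_i$ that differ only in the value of $y_j$. The two restrictions differ by a nonzero multiple of $t_i$ plus a constant. Hence $t_i$ is a difference of convex functions. In the interior of its domain it is therefore locally Lipschitz, and it has a second-order Taylor expansion almost everywhere. Since it is injective, $t_i'\ne0$ on a subset of positive measure of every interval.

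Let $E_i\subset(0,1)$ consist of the values $x_i=t_i(y_i)$ at which the expansion exists and $t_i'(y_i)\ne0$. This set is dense. On it, put $\varphi_i(x_i)=t_i''(y_i)/t_i'(y_i)^2$. The second-order term of $F$ along any line is nonnegative, so the chain rule, as in [14], gives

$$H+\operatorname{diag}\big(\varphi_i(x_i)\partial_iq(x)\big)\succeq0,\qquad x\in E_1\times\dots\times E_n.\tag{5}$$

Taking diagonal entries and using density in the other coordinates, we obtain

$$H_{ii}+\varphi_i(x_i)\partial_iq(x)\ge0,\qquad x\in X,\ x_i\in E_i.\tag{6}$$

Choose $l_i<u_i$ in $E_i$. Let $x^*$ minimize $q$ on $X'=\prod_i[l_i,u_i]$, and let $A=\{i\mid\partial_iq(x^*)\ne0\}$. For $i\in A$ we have $x_i^*\in\{l_i,u_i\}\subset E_i$. Take a sequence $x^r\to x^*$ in $\prod_iE_i$ with $x_i^r=x_i^*$ for $i\in A$.

For $i\notin A$, choose $j\ne i$ with $H_{ij}\ne0$. As $x^*$ is interior to $X$, we can shift the $j$th coordinate of $x^r$ by $\pm\delta$, for a fixed small $\delta>0$ and all large $r$. At the shifted points, $\partial_iq$ tends to $\pm\delta H_{ij}$. By (6), $\varphi_i(x_i^r)$ is bounded, and so $\varphi_i(x_i^r)\partial_iq(x^r)\to0$. Thus (5) holds at $x^*$ with the added diagonal entries for $i\notin A$ replaced by zero.

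Now map $X$ onto $X'$ by $x_i\mapsto\alpha_i+\beta_ix_i$, with $\alpha_i=x_i^*$ for $i\in A$. The rescaled quadratic satisfies Lemma 2.1 with $p_i=\beta_i\varphi_i(x_i^*)$ for $i\in A$. Indeed, $\nu_i>0$ by optimality, (a) has just been proved, (b) follows from (6), and (c) follows from (4). Undoing reflections, we find that

$$q\big(l_1+(u_1-l_1)x_1,\dots,l_n+(u_n-l_n)x_n\big)-\min_{X'}q\in\mathcal C.$$

Let $l_i\to0$ and $u_i\to1$, and recall that $\mathcal C$ is closed. □

EXAMPLE 2.1. The function $q=(x_1+x_2-1)^2+x_2(3-x_2)$ is neither convex nor monotone on $[0,1]^2$, so the test in [14] does not recognize it. Nevertheless, $x_1=y_1$, $x_2=-\frac12\ln y_2$ convexifies it. Here $\varphi=(0,2)$, and the matrix in (5) is $\left(\begin{smallmatrix}2&2\\2&4x_1+2\end{smallmatrix}\right)\succeq0$. A certificate in $\mathcal C$ is $q=(1-x_1)^2+2x_1x_2+x_2$.

## 3. Equivalent Semidefinite Programming Problem

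For a quadratic $q$, let $\hat q(x,Z)$ be the affine function obtained by replacing each $x_ix_j$ by the entry $Z_{ij}$ of a symmetric matrix.

DEFINITION. A *relaxation* of $X$ is a convex set $S$ containing $(x,xx^T)$ for all $x\in X$. It is *exact* for $q$ if $\inf_S\hat q=\min_Xq$. It is *semidefinite of size $d$* if it is an affine image of an affine section of the cone of $d\times d$ positive semidefinite matrices.

A relaxation is fixed before the objective is chosen. Let $\mathcal R$ be the relaxation

$$\begin{gathered}Z\succeq xx^T,\qquad Z_{ii}\le\min\{1,2x_i\},\\ \max\{0,x_i+x_j-1\}\le Z_{ij}\le\min\{x_i,x_j\}\quad(i\ne j).\end{gathered}\tag{7}$$

These constraints say precisely that $\hat q\ge0$ for every generator $q$ in (2). The SDP-RLT relaxation imposes $Z_{ii}\le x_i$ in addition.

THEOREM 3.1. *Suppose that one separable transformation convexifies $g_0,\dots,g_m$. Then (1) has the same optimal value, possibly $+\infty$, as*

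$$\min\{\hat g_0(x,Z)\mid \hat g_j(x,Z)\le0,\ j=1,\dots,m,\ (x,Z)\in\mathcal R\}.\tag{8}$$

*Proof.* The set $W=\{(g_0(x),\dots,g_m(x))\mid x\in X\}+R_+^{m+1}$ is closed, and it is convex by hypothesis. Let $(x,Z)\in\mathcal R$. If $(\hat g_j(x,Z))_j\notin W$, separation gives $\mu\ge0$ such that $q=\sum_j\mu_jg_j$ satisfies $\hat q(x,Z)<\min_Xq$. This contradicts Theorem 2.1. Hence some $x'\in X$ has $g_j(x')\le\hat g_j(x,Z)$ for all $j$, and the value of (1) is at most that of (8). The reverse inequality holds because $\mathcal R$ is a relaxation. □

*Remark 3.1.* Neither a constraint qualification nor knowledge of the transformation is needed. The theorem includes the box version of the sign condition in [10]: if all linear and off-diagonal coefficients are nonpositive, then $x_i=\sqrt{y_i}$ convexifies the problem.

THEOREM 3.2. *For a relaxation $S$ of $X$, the following are equivalent.*

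(i) *$S$ is exact for every quadratic convexified by a separable transformation.*

(ii) *$S$ is exact for every convex quadratic, and for every quadratic whose partial derivatives vanish nowhere on $X$.*

(iii) *$S\subseteq\mathcal R$.*

*Proof.* Both classes in (ii) are separably convexifiable [14]. For the second, take $x_i=-(\ln y_i)/p_i$, so that $\varphi_i=p_i$. The matrix in (5) is positive definite on $X$ when $p_i$ has the sign of $\partial_iq$ and $|p_i|$ is large. Thus (i) implies (ii).

Assume (ii). The squares in (2) are convex and nonnegative. To any other generator $q$, add $\epsilon\sum_ie_i$, keeping the choices of $e_i$ that occur in $q$. The sum is nonnegative and has nonvanishing partial derivatives on $X$, so its linearization is nonnegative on $S$. Letting $\epsilon\downarrow0$ gives (iii). Finally, (iii) implies (i) by Theorem 2.1. □

*Remark 3.2.* In this sense, the two classes recognized in [14] cannot be improved upon. Every valid quadratic inequality on $X$ obtained by separable convexification is a sum of valid convex and valid monotone quadratic inequalities.

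## 4. The Pairwise Hidden Convex Quadratic Problem

Let $n=2N$, and group the variables into pairs $(x^+,x^-)$. On each pair use the coordinates $u=x^+-x^-$ and $s=\sqrt{x^+x^-}$. Equivalently,

$$x^\pm=\tfrac12\left(\sqrt{u^2+4s^2}\pm u\right),\qquad s\ge0,\quad s^2+|u|\le1.\tag{9}$$

This defines a transformation $t$, fixed throughout the section. Its components are convex, Lipschitz and positively homogeneous, and they are analytic in the interior of $Y$.

Denote by $\lambda_r(q)$ the supremum of the $\lambda$ for which $q-\lambda$ is a sum of terms $p^2\ell_1\cdots\ell_J$ of degree at most $r$. Here $p$ is a polynomial, $J\ge0$, and each $\ell_j$ is one of the functions $x_i$, $1-x_i$. These certificates include those of the Lasserre, Schmüdgen and RLT hierarchies for the box.

THEOREM 4.1. *There are absolute constants $c_0,C_0>0$ such that the following hold for all sufficiently large $N$.*

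(i) *There is a quadratic form $q$ on $[0,1]^{2N}$ such that $q(t(y))-\frac12|y|^2$ is convex and*

$$\min_Xq=0,\qquad\lambda_r(q)\le-c_0N\quad\text{for all }r\le c_0N.$$

*Its coefficients are at most $C_0$ in absolute value, and each variable occurs in at most $C_0$ monomials.*

(ii) *Every semidefinite relaxation of $[0,1]^{2N}$ that is exact for all quadratics convexified by $t$ has size at least $N^{c_0\log N}$.*

We first build a quadratic whose transform is small at certain sparse vectors, yet has large curvature, at every point, in directions that are spread out. We then couple many copies so that every actual direction is spread out on average, although low-degree sums of squares cannot prove this. The connection between sums of squares and sparse vectors in subspaces goes back to [2].

Let $G=\mathbb F_2^{40}$, with any fixed ordering, and put

$$K=2^{40},\qquad k=K-1,\qquad\kappa=2^{-10}K.$$

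For $\xi\in R^G$, let $\|\xi\|_p=(K^{-1}\sum_a|\xi_a|^p)^{1/p}$. The symbol $|\cdot|$ denotes the unnormalized Euclidean norm. Let $\xi_{\rm hi}$ and $\xi_{\rm lo}$ be the $\kappa$th largest and $\kappa$th smallest entries of $\xi$, and put $\gamma(\xi)=\xi_{\rm hi}-\xi_{\rm lo}$.

LEMMA 4.1. (a) *Let $\tau_{ab}\ge0$ and $\tau_{ab}+\tau_{ba}=1$ for $a\ne b$. Then $P_a=\sum_{b\ne a}\tau_{ab}(\xi_b-\xi_a)$ satisfies $\sum_aP_a^2\ge\kappa^3\gamma(\xi)^2/2$.*

(b) *If $\xi$ has mean zero, then $\|\xi\|_1\le\gamma(\xi)+\|\xi\|_2/16$.*

*Proof.* (a) Let $T$ and $B$ be disjoint sets indexing $\kappa$ largest and $\kappa$ smallest entries. Consider the contribution of each unordered pair to $\sum_BP_a-\sum_TP_a$. A pair with $a\in B$ and $b\in T$ contributes $\xi_b-\xi_a$. A pair with a member outside $T\cup B$ contributes a nonnegative amount. A pair inside $T$ or inside $B$ contributes at least $-|\xi_a-\xi_b|$.

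Put $\Sigma=\sum_T(\xi_a-\xi_{\rm hi})+\sum_B(\xi_{\rm lo}-\xi_a)\ge0$. Pairs of the first kind contribute $\kappa^2\gamma(\xi)+\kappa\Sigma$ in total. Those of the last kind contribute at least $-(\kappa-1)\Sigma$. Hence $\sum_{T\cup B}|P_a|\ge\kappa^2\gamma(\xi)$, and the Cauchy–Schwarz inequality gives (a).

(b) The positive and negative parts of $\xi$ both have mean $\|\xi\|_1/2$. At most a fraction $2^{-10}$ of the entries exceed $\xi_{\rm hi}$, so Cauchy–Schwarz gives

$$\tfrac12\|\xi\|_1\le\max\{\xi_{\rm hi},0\}+\|\xi\|_2/32.$$

The same holds with $-\xi_{\rm lo}$ in place of $\xi_{\rm hi}$. The smaller of the two maxima is at most $\gamma(\xi)/2$. □

Introduce a pair of variables $(x_{ab},x_{ba})$ for each $a<b$ in $G$, with new coordinates $(u_{ab},s_{ab})$. Define

$$\Psi(\xi,x)=\sum_a\Big(\sum_{b\ne a}x_{ab}\Big)^2+4K\sum_{a<b}\left[(x_{ab}-x_{ba}-\xi_b+\xi_a)^2+x_{ab}x_{ba}\right].\tag{10}$$

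The expression in brackets equals $z_{ab}^2+s_{ab}^2$, where $z_{ab}=u_{ab}-\xi_b+\xi_a$. Dots will denote derivatives along a straight line in the coordinates $(\xi,u,s)$.

LEMMA 4.2. *At every point where all $s_{ab}>0$, and in every direction,*

$$\tfrac12\ddot\Psi\ge\tfrac14\kappa^3\gamma(\dot\xi)^2+K\sum_{a<b}(\dot z_{ab}^2+\dot s_{ab}^2).$$

*Proof.* Put $\tau_{ab}=x_{ab}/(x_{ab}+x_{ba})$ for $a\ne b$. Differentiating (9) gives $\dot x_{ab}=\tau_{ab}(\dot\xi_b-\dot\xi_a)+\epsilon_{ab}$, where, for $a<b$,

$$\epsilon_{ab}=\tau_{ab}\dot z_{ab}+\eta_{ab}\dot s_{ab},\qquad\epsilon_{ba}=-\tau_{ba}\dot z_{ab}+\eta_{ab}\dot s_{ab},\qquad\eta_{ab}=\frac{2s_{ab}}{x_{ab}+x_{ba}}\le1.$$

Thus $\epsilon_{ab}^2+\epsilon_{ba}^2\le3(\dot z_{ab}^2+\dot s_{ab}^2)$. With $E_a=\sum_{b\ne a}\epsilon_{ab}$ and $Q=\sum_{a<b}(\dot z_{ab}^2+\dot s_{ab}^2)$, we get $\sum_aE_a^2\le3KQ$.

Each sum $\sum_{b\ne a}x_{ab}$ is nonnegative and convex in the new coordinates. Half the second derivative of its square is therefore at least the square of its first derivative. With $P_a$ formed from $\dot\xi$,

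$$\tfrac12\ddot\Psi\ge\sum_a(P_a+E_a)^2+4KQ\ge\sum_a\left[(P_a+E_a)^2+E_a^2\right]+KQ\ge\tfrac12\sum_aP_a^2+KQ.$$

Now apply Lemma 4.1(a). □

For a large integer $L$, let $V=(G\setminus\{0\})\times\{1,\dots,L\}$. A *clause* $c$ specifies, for each nonzero $\alpha\in G$, an index $c(\alpha)\in V$ with first component $\alpha$ and a sign $\sigma_{c\alpha}$. For $w\in R^V$, put

$$v^c_\alpha=\sigma_{c\alpha}w_{c(\alpha)},\qquad\xi^c_a(w)=\frac1K\sum_{\alpha\ne0}(-1)^{\alpha\cdot a}v^c_\alpha.$$

By orthogonality of characters, $\xi^c$ has mean zero and

$$K^2\|\xi^c\|_2^2=\sum_{a<b}(\xi_a^c-\xi_b^c)^2=\sum_{i\in c}w_i^2,\qquad K\|\xi^c\|_1\ge\max_{i\in c}|w_i|.\tag{11}$$

LEMMA 4.3. *There are absolute constants $D$ and $\beta>0$ such that, for all large $L$, some list of $DL$ clauses contains each index exactly $D$ times and satisfies the following.*

(a) *Any $r\le\beta L$ clauses contain at least $(k-5/4)r$ distinct indices.*

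(b) *$K^2\sum_c\|\xi^c(w)\|_1^2\ge D|w|^2/25$ for all $w\in R^V$.*

*Proof.* We choose $D$ large and then $\beta$ small. Take independent uniform permutations $\pi_{\delta\alpha}$ of $\{1,\dots,L\}$, for $1\le\delta\le D$ and $\alpha\ne0$. Give clause $(\delta,j)$ the indices $(\alpha,\pi_{\delta\alpha}(j))$.

Fix $r\le L/2$ clauses and expose their $kr$ indices one at a time. Each repeats an earlier one with conditional probability at most $2r/L$. The probability that (a) fails for some set of $r$ clauses is thus at most

$$(eDL/r)^r\,2^{kr}(2r/L)^{5r/4}=\left[2^{k+1}eD(2r/L)^{1/4}\right]^r.$$

This is at most $5^{-r}$ for $r\le\beta L$.

Similarly, fix $r\le L/16$ indices and expose the $D$ clauses containing each. A repetition again has conditional probability at most $2r/L$. The probability that some set of $r$ indices meets fewer than $Dr/2$ clauses is at most

$$(ekL/r)^r\,2^{Dr}(2r/L)^{Dr/2}\le\left[8ek\,2^{1-D/2}\right]^r\le5^{-r}.$$

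We may therefore fix permutations for which (a) holds and

$$\text{every set of $r\le L/16$ indices meets at least $Dr/2$ clauses.}\tag{12}$$

Choose the signs independently and uniformly. The seminorm $\|w\|_*=K(D^{-1}\sum_c\|\xi^c(w)\|_1^2)^{1/2}$ is at most $|w|$, by (11). We treat flat and concentrated vectors separately, as in [16]. Let

$$\mathcal F=\{w\mid|w|\le1,\ \max_i|w_i|\le4/\sqrt L\}.$$

For fixed $w\in\mathcal F$, the quantity $\|w\|_*^2$ is a sum of $DL$ independent terms in $[0,16k/(DL)]$. Its mean is at least $|w|^2/3$, by Jensen's inequality and Khintchine's inequality $\mathbb E|\sum_i\sigma_ia_i|\ge|a|/\sqrt3$. Hoeffding's inequality gives

$$\Pr\left[\|w\|_*^2<|w|^2/3-10^{-4}\right]\le\exp\left(-10^{-8}DL/(128k^2)\right).$$

The set $\mathcal F$ contains a $0.01$-net of at most $201^{kL}$ points. For large $D$, some choice of signs avoids this event at every net point. For these signs,

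$$\|w\|_*\ge|w|/\sqrt3-0.03\qquad(w\in\mathcal F).$$

Now let $|w|=1$. Write $w=w'+w''$, where $w'$ keeps the entries of absolute value greater than $4/\sqrt L$. It has at most $L/16$ nonzero entries, and $w''\in\mathcal F$. If $|w'|\le0.3$, then

$$\|w\|_*\ge\sqrt{0.91/3}-0.03-0.3>1/5.$$

Otherwise, apply (12) to the sets $\{i\mid(w_i')^2>\zeta\}$ and integrate over $\zeta>0$. This gives $\sum_c\max_{i\in c}(w_i')^2\ge D|w'|^2/2$. By (11), $\|w\|_*\ge0.3/\sqrt2>1/5$. □

Fix such a list. Introduce a pair $(x_i^+,x_i^-)$ for each $i\in V$, with new coordinates $(w_i,s_i)$, and a separate set of variables $x^c$ for each clause. Our quadratic form is

$$q=\sum_c\Psi(\xi^c(w),x^c)-2D|w|^2+\sum_{i\in V}x_i^+x_i^-,\qquad w_i=x_i^+-x_i^-.\tag{13}$$

It involves $kL+DLKk/2$ pairs.

LEMMA 4.4. *The function $q(t(y))-\frac12|y|^2$ is convex and nonnegative on $Y$.*

*Proof.* By Lemmas 4.1(b) and 4.3(b), (11), and the triangle inequality,

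$$\Big(\sum_c\gamma(\xi^c(\dot w))^2\Big)^{1/2}\ge\Big(\frac15-\frac1{16}\Big)\frac{\sqrt D\,|\dot w|}K\ge\frac{\sqrt D\,|\dot w|}{8K}.$$

Since $\kappa^3/(256K^2)=4$, Lemma 4.2 gives, in the interior of $Y$,

$$\tfrac12\ddot q\ge2D|\dot w|^2+\sum_i\dot s_i^2+K\sum_c\sum_{a<b}\left[(\dot z_{ab}^c)^2+(\dot s_{ab}^c)^2\right].$$

By (11), $\sum(\dot u_{ab}^c)^2\le2\sum(\dot z_{ab}^c)^2+2D|\dot w|^2$. Hence $\ddot q\ge|\dot y|^2$, and convexity extends to $Y$ by continuity. The function $F=q\circ t-\frac12|y|^2$ is positively homogeneous of degree two. Thus $F(y)/4=F(y/2)\le F(y)/2$, and $F\ge0$. □

For $w\in\{\pm1\}^V$, define $x(w)$ by

$$x_i^\pm=(1\pm w_i)/2,\qquad x^c_{ab}=\max\{\xi_b^c(w)-\xi_a^c(w),0\}.\tag{14}$$

This point lies in $X$, because $(-1)^{\alpha\cdot a}\ne(-1)^{\alpha\cdot b}$ for exactly $K/2$ values of $\alpha$. The brackets in (10) vanish there, so

$$f(w):=q(x(w))=\sum_c\Big[\sum_a\Big(\sum_{b\ne a}x_{ab}^c(w)\Big)^2-2k\Big].\tag{15}$$

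We have $kL/2\le f\le K^3DL$, the lower bound coming from Lemma 4.4.

The next lemma uses the construction of Grigoriev [9] and Schoenebeck [17], applied to linear codes as in Tulsiani [18]. Write $w^I=\prod_{i\in I}w_i$.

LEMMA 4.5. *Let $L$ be large and $\Delta=2\lfloor\beta L/8\rfloor$. There is a linear functional $\tilde{\mathbb E}$ on functions on $\{\pm1\}^V$, with $\tilde{\mathbb E}w^I\in\{0,\pm1\}$, such that*

$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}p^2\ge0\quad(\deg p\le\Delta/2),\qquad\tilde{\mathbb E}f=-kDL.$$

*Proof.* A *derivation* is a family $T=(T_c)$ of subsets of $G\setminus\{0\}$, each with sum zero. Its length $|T|$ is the number of nonempty $T_c$. Derivations are added by symmetric difference, denoted $\oplus$. Define a sign $\sigma(T)$ and a set $\partial T\subseteq V$ by

$$\prod_c\prod_{\alpha\in T_c}v_\alpha^c=\sigma(T)\,w^{\partial T}.$$

Suppose that $|T|=r\le\beta L$. Each nonempty $T_c$ has at least three elements, so the product has at least $3r$ factors. By Lemma 4.3(a), at most $5r/4$ of them repeat an earlier index. At least $3r-5r/2$ indices therefore occur exactly once, and

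$$|T|\le2|\partial T|.\tag{16}$$

Call $I$ *derivable* if $|I|\le\Delta$ and $I=\partial T$ with $|T|\le\beta L$. By (16), the sum of two such derivations has length at most $4\Delta\le\beta L$. Another use of (16) shows that $T$ is unique. Put $\tilde{\mathbb E}w^I=\sigma(T)$ for derivable $I$, and zero otherwise. If $I$ and $J$ are derivable and $|I\oplus J|\le\Delta$, then $I\oplus J$ is derivable and the signs multiply.

It follows that "$I\oplus J$ is derivable" is an equivalence relation on sets of size at most $\Delta/2$. On the class of $I_0$,

$$\tilde{\mathbb E}[w^Iw^J]=\tilde{\mathbb E}[w^{I\oplus I_0}]\,\tilde{\mathbb E}[w^{J\oplus I_0}],$$

and entries between different classes vanish. The moment matrix is thus positive semidefinite.

Since $k\le\Delta/2$, the restriction of $\tilde{\mathbb E}$ to the variables of one clause is a genuine expectation. Under it, $v_\alpha^cv_{\alpha'}^cv_{\alpha+\alpha'}^c$ has mean one for all distinct nonzero $\alpha,\alpha'$. It is therefore supported on the characters $v_\alpha^c=(-1)^{\alpha\cdot a}$. For such a character, $\xi^c$ is the $a$th unit vector minus the constant $1/K$, and the bracket in (15) equals $k-2k$. Summing over the clauses completes the proof. □

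*Proof of Theorem 4.1(i).* Take the largest $L$ for which (13) uses at most $N$ pairs, so that $L=\Theta(N)$. For each unused pair, add $(x^+-x^-)^2+x^+x^-$ to $q$ and set the pair to zero in (14). The bounds on coefficients and occurrences are immediate. Lemma 4.4 gives the convexity and the minimum.

Each coordinate of $x(w)$ depends on at most $k$ signs, and so does each $\sqrt{\ell_j(x(w))}$. Substituting (14) turns a term $p^2\ell_1\cdots\ell_J$ of degree at most $r$ into the square of a function of degree at most $kr$. For $r\le\Delta/(2k)$, applying $\tilde{\mathbb E}$ to a certificate for $q-\lambda$ gives $\lambda\le-kDL$. □

For part (ii), recall that the *psd rank* of a matrix is the least $d$ for which its entries can be written as $\langle A_i,B_j\rangle$ with positive semidefinite $d\times d$ matrices. We use the following result of Lee, Raghavendra and Steurer [13, Theorem 3.8], in which $\mathbb E$ is the uniform average.

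*Let $\bar f:\{\pm1\}^M\to[0,1]$ and $0<\epsilon\le1$. Suppose that $\rho$ satisfies $\mathbb E\rho=1$, $\mathbb E\rho p^2\ge0$ for $\deg p\le\Delta/2$, and $\mathbb E\rho\bar f<-\epsilon$. For $U\ge2M$, form the matrix $\bar f(\omega_I)$, indexed by the $M$-element sets $I\subseteq\{1,\dots,U\}$ and by $\omega\in\{\pm1\}^U$. For an absolute constant $c_1>0$, its psd rank is at least*

$$\left(\frac{c_1\epsilon U}{\Delta M^2\|\rho\|_\infty\log U}\right)^{\Delta/4}\left(\frac{\epsilon}{\|\rho\|_\infty}\right)^{3/2}\sqrt{\mathbb E\bar f}.\tag{17}$$

*Proof of Theorem 4.1(ii).* Put

$$M=kL,\qquad U=4^M,\qquad\bar f=\frac f{K^3DL},\qquad\epsilon=K^{-3},\qquad\rho=\sum_I\tilde{\mathbb E}[w^I]\,w^I.$$

Lemma 4.5 verifies the hypotheses above. Moreover, $\|\rho\|_\infty\le2^M$, $\Delta=\Theta(M)$, and $\mathbb E\bar f$ is bounded below by a positive constant. So (17) is $2^{\Omega(M^2)}$.

Allocate a pair to each of $U$ indices, and a set of variables $x^c$ to every possible signed $k$-tuple of these indices. This takes at most $U+(2U)^kK^2=2^{O(M)}$ pairs, so we may choose $M=\Theta(\log N)$. Formula (14) defines a point $x(\omega)\in X$ for each $\omega\in\{\pm1\}^U$, with unused pairs set to zero. Identifying an $M$-element set $I$ with $V$ in increasing order gives a copy $q_I$ of (13). It is convexified by $t$, has minimum zero, and satisfies $q_I(x(\omega))=f(\omega_I)$.

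We finish with the factorization argument of [8]. Let $S=\pi(\{B\in\mathcal L\mid B\succeq0\})$ have size $d$ and be exact for every $q_I$, where $\mathcal L$ and $\pi$ are affine. Passing to a face of the semidefinite cone, we may assume that $\mathcal L$ contains a positive definite matrix. Since $\hat q_I\ge0$ on $S$, duality provides $A_I\succeq0$ and $\mu_I\ge0$ with

$$\hat q_I(\pi(B))=\langle A_I,B\rangle+\mu_I\qquad(B\in\mathcal L).\tag{18}$$

Choose $B_\omega\succeq0$ in $\mathcal L$ with $\pi(B_\omega)=(x(\omega),x(\omega)x(\omega)^T)$. Then $f(\omega_I)=\langle A_I,B_\omega\rangle+\mu_I$, so the psd rank is at most $d+1$. Hence $d\ge2^{\Omega(M^2)}=N^{\Omega(\log N)}$. □

*Remark 4.1.* Any better lower bound for the psd rank of $f(\omega_I)$ transfers directly to the size of $S$. Kothari and Lin [11] have recently strengthened the estimate of [13] for such matrices; we have not used their result. The constants in Theorem 4.1 are very far from practical, and we have not tried to optimize them.

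## 5. Epilogue

A semidefinite relaxation of size $O(n^2)$ covers all separable transformations of a quadratic problem. Transformations of pairs require superpolynomial size. We end by showing that five variables transformed together escape relaxations of every size. The idea of convexifying a positive polynomial by multiplying it by a high power of a quadratic is taken from Kurdyka and Spodzieja [12].

THEOREM 5.1. *Let $n\ge5$. No semidefinite relaxation of $[0,1]^n$ is exact for all quadratic forms that are convexified by a transformation of the form $t(y)=|y|^{2r}y$, with $r$ a positive integer.*

*Proof.* Put $p=4r$. Let $g$ be a quadratic form with $\|\nabla^2g\|\le\Lambda$. Take unit vectors $y,v$ with $g(y)\ge\mu>0$, and put $a=y^Tv$ and $b=\nabla g(y)^Tv$. The second derivative of $|y|^pg(y)$ in the direction $v$ is

$$pg+p(p-2)a^2g+2pab+v^T\nabla^2g\,v\ \ge\ p\mu-2\Lambda^2/\mu-\Lambda.$$

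For large $p$, the Hessian is therefore positive semidefinite wherever $g(y)\ge\mu|y|^2$.

Apply this to $g=y_i^2$ with $\mu=1/(2n)$. Near any nonzero point, only indices with $y_i^2>|y|^2/(2n)$ can attain the maximum in $h(y)=\max_i|y|^py_i^2$. So $h$ is locally convex away from the origin, and convex by continuity. Thus $Y=t^{-1}(X)=\{y\ge0\mid h(y)\le1\}$ is convex, and $t$ is a transformation for all large $r$.

If $Q$ is strictly copositive, the same estimate shows that $t(y)^TQt(y)=|y|^py^TQy$ is convex on $Y$ for large $r$. Suppose that $S$ is a semidefinite relaxation exact for all these forms. The closed cone

$$\{Q\mid\langle Q,Z\rangle\ge0\text{ for all }(x,Z)\in S\}$$

contains every strictly copositive matrix and consists of copositive matrices. It is therefore the copositive cone. By the duality used in (18), it is also a projection of a spectrahedron. Bodirsky, Kummer and Thom [5] proved that the copositive cone is not such a projection for $n\ge5$, a contradiction. □

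One question remains open here. The map (9) is not differentiable at the boundary point $u=s=0$. Since Theorem 3.1 allows arbitrary homeomorphisms, the contrast with Theorem 4.1 does not rest on different smoothness assumptions. We do not know, however, whether the lower bounds persist for transformations of pairs that are diffeomorphisms up to the boundary.
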